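# Small-Dimensional Nash Equilibria Are Not Easy, Assuming Exponential Hardness of PPAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $d$, a zero-sum game with $d$ rows and $m$ columns can be solved in time $O(m)$, while the known bounds for general bimatrix games have the form $m^{O(d)}$. We show that if End-of-Line requires time exponential in the size of its circuits, then finding an exact Nash equilibrium requires time $m^{\Omega(d)}$. The weaker exponential time hypothesis for PPAD still forces an exponent of $d/\mathrm{polylog}\,d$, provided the factor depending on $d$ alone is $2^{d^{O(1)}}$. The same conditional bounds hold for ham-sandwich cuts of $m$ points in $\mathbb{R}^d$. We also show, unconditionally, that for fixed $d$ an equilibrium can be found in expected linear time if all subgames have a bounded number of equilibria.

## 1. Introduction

The work of Megiddo and Dyer established that a linear program with $m$ constraints and a fixed number $d$ of variables can be solved in time $O(m)$ [M], [D]. Clarkson [C] and Seidel [S] gave simple randomized algorithms, which were extended to LP-type problems [SW] and violator spaces [GMRS]. For linear programs even the dependence on $d$ is now known to be polynomial [LTF].

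Seidel points out that his analysis needs every set of constraints to have one canonical solution. The later frameworks make this an axiom. What happens if a solution always exists and is easy to check, but need not be unique?

The basic example is a Nash equilibrium of a $d\times m$ bimatrix game. It lies between the two problems treated in [S]. A zero-sum game is a small-dimensional linear program. In a nondegenerate general game with positive column payoffs $B$, every equilibrium row strategy is a multiple of a vertex of $\{x\ge 0 \mid x^TB\le \mathbf 1\}$. For fixed $d>3$ the convex hull algorithm of [S] therefore finds an equilibrium in expected time $O(m^{\lfloor d/2\rfloor})$. We ask which of the two running times is closer to the truth.

The PPAD-completeness of bimatrix games [DGP], [CDT] does not decide this, since it is compatible with a running time of $O(d!\,m)$. Nor does the parameterized hardness of deciding whether a general game has an equilibrium of small support [EP]. Games with few rows have been studied in [LMM], [KU], [HHKW], but we know of no earlier lower bound that excludes linear time for each fixed $d$. Our result conflicts with one statement in [HHKW], which we discuss in Section 6.

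Problems that always have a checkable solution are not expected to be NP-hard [MP], so we start from *End-of-Line* [P]. An instance consists of two Boolean circuits $S,P$ mapping $\{0,\dots,2^n-1\}$ to itself. There is an arc from $u$ to $v\ne u$ if $S(u)=v$ and $P(v)=u$. Vertex $0$ has an outgoing arc and no incoming arc, and an *answer* is any other vertex with exactly one incident arc. The *size* $s$ is the number of gates, including inputs, with fan-in at most two. We use two hypotheses.

- **(H)** For some $\gamma>0$, End-of-Line cannot be solved in time $O(2^{\gamma s})$.
- **(H′)** For some $\kappa>0$, End-of-Line cannot be solved in time $2^{O(s/\log^\kappa s)}$.

Hypothesis (H′) is the exponential time hypothesis for PPAD [BPR], [R]. Hypothesis (H) is its stronger form without logarithmic losses. Our lower bounds count bit operations, and they cover randomized algorithms if the hypotheses do.

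The main part of this paper reduces End-of-Line, for every sufficiently large $d$, to a game with $d$ rows and $d\cdot 2^{O(1+s/d)}$ columns. Under (H) it follows that no algorithm runs in time $f(d)\,m^{o(d)}$, whatever the function $f$. Constructing the whole polytope is then optimal up to a constant factor in the exponent. We complement this by showing that a bounded amount of nonuniqueness is harmless: expected linear time suffices if subgames have boundedly many equilibria.

The reduction also applies to ham-sandwich cuts. They can be found in linear time in the plane and in time $O(m^{d-1})$ in $\mathbb{R}^d$ [LMS]. Finding one is PPA-complete when $d$ is unbounded [FG], and deciding whether one passes through a prescribed point is W[1]-hard in $d$ [KTW]. We obtain a conditional $m^{\Omega(d)}$ bound for finding any cut.

Both lower bounds rest on one observation: a piecewise linear function of a single real variable with $O(4^b)$ pieces can do the work of $b$ consecutive gates, however the circuit is wired. Grouping bits into blocks is common in such lower bounds (see, e.g., [PW]), and our handling of the wires borrows the idea of time-forward processing [CGG]. The surrounding reduction follows known lines. Planar fixed-point problems come from [HPV], [CD], shifted samples from [DGP], and the passage from planar piecewise linear maps to games from Mehta [Me].

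## 2. Circuits in Few Variables

Call a system of equations $z_i=\Phi_i(z)$ in real unknowns $z_1,\dots,z_D$ a *loop* if it has the following form. For $i\ge3$, the function $\Phi_i$ is the maximum of finitely many affine functions of $z_1,\dots,z_{i-1}$. These are its *pieces*, and one of them is the zero function. For $k=1,2$ and some $M>0$,
$$\Phi_k(z)=\max\{0,\;M-z_{D-2+k}\}.$$
Thus $z_1,z_2$ determine the other unknowns, and the last two unknowns are fed back.

We want a loop with few unknowns whose solutions answer a given End-of-Line instance. Call a number *short* if it is an integer multiple of $2^{-O(s)}$ of absolute value at most $2^{O(s)}$. All implied constants in this section are absolute.

First we move the instance into the plane. Let $g=(g_1,g_2)$ label the points of a square grid with elements of $\{-1,1\}^2$. A unit square of the grid is *mixed* if neither $g_1$ nor $g_2$ is constant on its four corners.

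**Lemma 1.** *Let $M=2^{n+3}$. In polynomial time one can construct a circuit of size $O(s)$ computing a labeling $g$ of $\{0,\dots,M+1\}^2$ with the following properties.*

1. *$g_k=1$ where the $k$th coordinate is $0$, and $g_k=-1$ where it is $M+1$.*
2. *Every mixed square yields an answer in polynomial time.*

This is a version of the theorem of Chen and Deng [CD]. Since we need linear circuit size, we prove it in the Appendix.

Fix an integer $1\le b\le s$, and put $W=4^b$. A *staircase* with heights $c_0,\dots,c_{W-1}$ and gap $0<\eta<1$ is the continuous function that equals $c_a$ on $[a,a+1-\eta]$, is affine between consecutive such intervals, and is constant on the two remaining rays. A *program* of length $l$ with inputs $\xi_1,\xi_2$ computes values
$$u_i=\sigma_i(t_i),\qquad 1\le i\le l,$$
where $\sigma_i$ is a staircase and $t_i$ is an affine function of $\xi_1,\xi_2,u_1,\dots,u_{i-1}$.

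One staircase can tabulate the behavior of $b$ gates. But the inputs of these gates may come from many different places, and we cannot afford a step for each of them. How can they be collected? We let every group of gates write its results in advance into one long number, whose digits are ordered by the time at which they will be needed.

**Lemma 2.** *In time $Ws^{O(1)}$ one can construct a program of length $O(s/b)$ whose last two values always lie in $[-1,1]$. These values equal $g(\lfloor\xi_1\rfloor,\lfloor\xi_2\rfloor)$ whenever $\xi\in[0,M+1]^2$ and both coordinates have fractional part at most $7/8$. All heights and coefficients are short, and the common gap is a short power of two.*

*Proof.* Write each of the two inputs of the circuit for $g$ as $e=\lceil (n+4)/b\rceil$ digits in base $2^b$. The bits of one digit form an *input block*. Put the other gates in topological order, and divide them into blocks $1,\dots,L-1$ of at most $b$ consecutive gates, with $L=O(s/b)$. Add a block $L$ that only reads the two output bits.

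For $1\le k\le L$, list the at most $2b$ gates outside block $k$ that it reads. Their values are the binary digits of an integer $0\le a_k<W$. For any block $X$, let $a_k^X$ be the part of $a_k$ contributed by gates of $X$, so that $a_k=\sum_X a_k^X$. Define the *message* of $X$ as
$$\mu_X=\sum_{k=1}^L a_k^X\,W^{-k}.$$
The message of an input block is a function of its digit. The message $\mu_j$ of block $j$ is a function of $a_j$, and only terms with $k>j$ occur in it. All staircases will have gap $\eta=2^{-eb-3}W^{-L}$.

Assume that $\xi$ satisfies the stated conditions. Let $\delta_1,\dots,\delta_e$ be the digits of $\lfloor\xi_1\rfloor$, most significant first. The bound on the fractional part gives
$$2^{-b(e-j)}\Big(\xi_1-\sum_{i<j}\delta_i2^{b(e-i)}\Big)\in[\delta_j,\;\delta_j+1-\eta].$$
So, for $j=1,\dots,e$ in turn, two staircases applied to this quantity produce $\delta_j$ and the message of its block. We treat $\xi_2$ in the same way. Let $\mu$ be the sum of all input messages.

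For $k=1,\dots,L$ in turn, put
$$t_k=W^k\Big(\mu+\sum_{j<k}v_j\Big),\qquad\text{where } v_j=\mu_j-a_jW^{-j}.$$
Let $a_i'$ be the part of $a_i$ contributed by the input blocks and blocks $1,\dots,k-1$. Then $a_i'=a_i$ for $i\le k$, and $0\le a_i'\le W-1$ for $i>k$. The terms with $i<k$ cancel, which leaves
$$t_k=a_k+\sum_{i>k}a_i'W^{k-i}\in[a_k,\;a_k+1-\eta].$$
For $k<L$, one staircase applied to $t_k$ therefore produces $v_k$. Finally, two staircases with heights $\pm1$ applied to $t_L$ produce the components of $g$. Their values lie in $[-1,1]$ for every $\xi$.

The length is $4e+L+1=O(s/b)$. The numbers are short because $eb$ and $Lb$ are $O(s)$. Each height is computed by evaluating one block. □

It remains to close the loop. Set $\xi=(z_1,z_2)$, and run five copies of the program on the inputs $\xi+(j/8,j/8)$, $0\le j\le4$. Let $F_k$ be the sum of their five $k$th outputs.

Every staircase can be written as
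$$\sigma(t)=c_0+\sum_j\rho_j\max\{0,t-\tau_j\}.$$
Each gap contributes two terms, with coefficients $\pm(c_{a+1}-c_a)/\eta$. Separating positive from negative coefficients gives $\sigma=c_0+\sigma^+-\sigma^-$. Each of $\sigma^+,\sigma^-$ is the maximum of at most $W$ affine functions, including zero.

We replace each step $u=\sigma(t)$ by two equations $z=\sigma^+(t)$ and $z'=\sigma^-(t)$, and substitute $c_0+z-z'$ for $u$ in later steps. All coefficients remain short. The last two equations are
$$z_{D-2+k}=\max\{0,\;M-\xi_k-F_k\},\qquad k=1,2.$$
Together with the two feedback equations this is a loop with $D=O(s/b)$.

Consider any solution. It satisfies
$$\xi_k=\max\{0,\min\{M,\xi_k+F_k\}\},\qquad k=1,2.\tag{1}$$
In particular, $\xi\in[0,M]^2$. Let $Q$ be the unit square with lower left corner $(\lfloor\xi_1\rfloor,\lfloor\xi_2\rfloor)$. In each coordinate, at most one of the five shifts has fractional part greater than $7/8$. Hence at least three copies return labels of corners of $Q$.

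If $g_k=1$ at all corners of $Q$, then $F_k\ge3-2>0$, and (1) forces $\xi_k=M$. But then $Q$ has a corner with $k$th coordinate $M+1$, where $g_k=-1$. Similarly, if $g_k=-1$ at all corners, then $\xi_k=0$, and $Q$ has a corner where $g_k=1$. Both cases are impossible, so $Q$ is mixed.

Choosing $b$ proportional to $s/d$, we have proved:

**Theorem 1.** *There is a constant $c\ge 1$ with the following property. Given an End-of-Line instance of size $s$ and an integer $d\ge c$, put $W=4^{\lceil cs/d\rceil}$. In time $W(s+d)^{O(1)}$ one can construct a loop with fewer than $d$ unknowns, at most $W$ pieces per equation, and short coefficients, such that in every solution the integer parts of $z_1,z_2$ yield an answer in polynomial time.*

We may increase the number of unknowns by inserting equations $z_i=0$ before the last two. In both applications we put $m=2dW$, so that
$$\log m=O(s/d+\log d)\qquad\text{and}\qquad s=O(d\log m).\tag{2}$$

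## 3. Bimatrix Games

Take the loop of Theorem 1 with $D=d-1$. We turn each unknown into a row and each piece into a column. The result is a unit vector game in the sense of [SvS].

The rows are $0,\dots,D$, and $x=(x_0,\dots,x_D)$ denotes a mixed row strategy. Convert every piece into a linear form $\ell(x)$ by replacing $z_i$ with $x_i$ and multiplying the constant term by $x_0$. Write $\Phi_i(x)$ for the maximum of the forms of equation $i$.

A column is specified by a *label* and by the column player's expected payoff against $x$. For every piece $\ell$ of equation $i$ there is a column with label $i$ and payoff $\ell(x)-x_i$. One further column has label $0$ and payoff $0$. The row player receives $1$ if the row equals the label of the column, and $0$ otherwise.

Let $(x,y)$ be any equilibrium. The best payoff among the columns with label $i$ is
$$G_0(x)=0,\qquad G_i(x)=\Phi_i(x)-x_i\quad(i\ge1).$$
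Row $i$ earns the probability that $y$ assigns to label $i$. Some row earns a positive amount, so every row in use does. Thus if $x_i>0$, some column with label $i$ is in use and is a best response:
$$x_i>0\quad\Longrightarrow\quad G_i(x)=\max_kG_k(x)\ge0.\tag{3}$$

Could $x_0$ vanish? Suppose so, and take the least $i$ with $x_i>0$. If $i\ge3$, all forms of equation $i$ vanish at $x$. If $i\in\{1,2\}$, then $\Phi_i(x)=\max\{0,-x_{D-2+i}\}=0$. In either case $G_i(x)=-x_i<0$, contrary to (3).

Therefore $x_0>0$, and (3) gives $\max_kG_k(x)=0$. For $i\ge1$ with $x_i>0$ it follows that $\Phi_i(x)=x_i$. If $x_i=0$, the same equation follows from $0\le\Phi_i(x)\le x_i$. Hence $z_i=x_i/x_0$ solves the loop.

The game has at most $m$ columns. After multiplication by a power of two, its column payoffs are integers of $O(s)$ bits. By (2) we arrive at our main result.

**Theorem 2.** *Consider the problem of finding an exact Nash equilibrium of a game with $d$ rows, at most $m$ columns, row payoffs in $\{0,1\}$, and integer column payoffs of $O(d\log m)$ bits.*

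1. *Under (H) there is an $\alpha>0$ such that, for every sufficiently large fixed $d$, the problem cannot be solved in time $O(m^{\alpha d})$. In particular, it cannot be solved in time $f(d)\,m^{o(d)}$ for any $f$.*
2. *Under (H′), with its constant $\kappa$, the problem cannot be solved in time $2^{d^C}m^{O(d/\log^\kappa d)}$ for any constant $C$.*

*Proof.* Only the choice of parameters remains. For fixed $d$ we have $m=O(4^{cs/d})$. An $O(m^{\alpha d})$ algorithm, together with the construction and the decoding, would solve End-of-Line in time $O(2^{c'(\alpha+1/d)s})$ for an absolute constant $c'$. This contradicts (H) once $c'(\alpha+1/d)\le\gamma$.

For the second statement assume $C\ge1$, and choose $d=\lceil s^{1/(2C)}\rceil$. Then $d^C=O(\sqrt s)$, $\log d=\Theta(\log s)$, and $\log m=O(s/d)$. The total time would be $2^{O(s/\log^\kappa s)}$, contradicting (H′). □

## 4. Games with Few Equilibria

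A *subgame* keeps all rows and some of the columns. How many equilibria can subgames have before linear time is lost? In this section $d$ is fixed, $m\ge2$, and arithmetic operations take unit time.

By Carathéodory's theorem, every subgame has an equilibrium that uses at most $d+1$ columns [LMM]. If the subgame has $r$ columns, such an equilibrium can be found in expected time $O(r^{d+2})$. We try all pairs of supports and, for each pair, solve the two linear feasibility problems expressing the best-response conditions by the algorithm of [S].

For an equilibrium $(x,y)$ of a subgame, let $V(x,y)$ be the set of columns of the full game that do strictly better against $x$ than $y$ does. Then $(x,y)$ is an equilibrium of every subgame that contains the support of $y$ and avoids $V(x,y)$.

We use Clarkson's reweighting method [C]. Its usual analysis needs a fixed solution whose support meets every nonempty set of violators, and here there may be none. We show instead that a long run produces many equilibria of one small subgame.

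Given an integer $K\ge2$, put
$$\nu=\lceil m^{1/(4d+8)}\rceil,\qquad q=4d+10,\qquad T=(2d+3)qK,\qquad \varepsilon=\frac1{\nu T}.$$
Give every column weight $1$, and repeat the following until $T$ pairs have been recorded.

1. Draw $r=O(\varepsilon^{-1}\log\varepsilon^{-1})$ columns independently, with probabilities proportional to their weights. Find an equilibrium $(x,y)$ of this subgame that uses at most $d+1$ columns.
2. If $V(x,y)$ is empty, return $(x,y)$.
3. If $V(x,y)$ has at most an $\varepsilon$-fraction of the total weight, record $(x,y)$ and multiply the weights in $V(x,y)$ by $\nu$.

The set $V(x,y)$ is missed by the sample, and it is cut out of the column payoff vectors by a half-space in $\mathbb{R}^d$. By the $\varepsilon$-net theorem [HW], with probability at least $1/2$ the sample meets every half-space carrying more than an $\varepsilon$-fraction of the weight. The expected number of iterations is therefore at most $2T$.

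Suppose that $T$ pairs $(x_t,y_t)$ are recorded, with nonempty violator sets $V_t$. The final total weight is at most $m(1+\varepsilon\nu)^T<4m\le\nu^q$. Thus every column belongs to at most $q$ of the sets $V_t$. Also, no row strategy $x$ is recorded more than $q$ times, because a fixed best response to $x$ lies in $V_t$ whenever $x_t=x$.

Join distinct indices $t,t'$ if $x_t=x_{t'}$, if the support of $y_t$ meets $V_{t'}$, or if the support of $y_{t'}$ meets $V_t$. This graph has average degree at most $(q-1)+2(d+1)q$. By Turán's theorem it has an independent set of size $T/((2d+3)q)=K$, which the minimum-degree greedy algorithm finds. The corresponding pairs are all equilibria of the subgame formed by the union of their supports.

**Theorem 3.** *For fixed $d$ and any $K\ge2$, in expected time $O(Km+K^{4d+9})$ one can find either an equilibrium of a given $d\times m$ game, or a subgame with at most $(d+1)K$ columns together with $K$ of its equilibria having distinct row strategies. In particular, if every subgame has at most a constant number of equilibria, an equilibrium can be found in expected time $O(m)$.*

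*Proof.* Since $r=O((\nu K)^2)$, we have
$$r^{d+2}=O(\nu^{4d+8}+K^{4d+8})=O(m+K^{4d+8}).$$
Sampling and computing $V(x,y)$ fit within this bound. There are $O(K)$ iterations in expectation, and the graph is processed in time $O(K^3)$. □

## 5. Ham-Sandwich Cuts

A ham-sandwich cut of $d$ finite sets in $\mathbb{R}^d$ is a hyperplane with at most half of each set in each of its open half-spaces. For sets of odd size, this says that an affine function defining the hyperplane has median zero on every set. We therefore replace the maxima in a loop by medians.

Take the loop of Theorem 1 with $D=d$, and convert its pieces to linear forms as in Section 3. Choose an integer $U$ that bounds $z_3,\dots,z_D$ whenever they are computed from $(z_1,z_2)\in[0,M]^2$. By induction along the equations, $O(sd)$ bits suffice for $U$. For an equation $i\ge3$ with distinct pieces $\ell_1,\dots,\ell_p$, let $\Lambda_i$ consist of the $2p-1$ forms
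$$\ell_j(x)-x_i\quad(1\le j\le p),\qquad (U+j)x_0-x_i\quad(1\le j<p).$$
For $k=1,2$, let $\Lambda_k$ consist of
$$-x_k,\qquad Mx_0-x_{D-2+k}-x_k,\qquad Mx_0-x_k.$$

Suppose that every $\Lambda_i$ has median zero at some $x\ne0$. If $x_0=0$, two of the three forms of $\Lambda_k$ equal $-x_k$, so $x_1=x_2=0$. Inductively, all forms of $\Lambda_i$ then equal $-x_i$, which gives $x=0$. Thus $x_0\ne0$, and we may scale $x$ so that $x_0=1$.

Now $x_k$ is the median of $0$, $M-x_{D-2+k}$, and $M$, so $x_1,x_2\in[0,M]$. For $i=3,\dots,D$ in turn, all values $\ell_j(x)$ are at most $U$. The median of $\Lambda_i$ is then $\Phi_i(x)-x_i$, so equation $i$ holds. In particular $x_{D-2+k}\ge0$, and hence $x_k=\max\{0,M-x_{D-2+k}\}$. So $x$ solves the loop.

It remains to turn the forms into points. Put $w_0=1$ and $w_1=w_2=-1$. For $i\ge3$ in turn, choose a negative integer $w_i$ smaller than all values $\ell_j(w)$ of equation $i$. Again $O(sd)$ bits suffice. Every form $\lambda$ is positive at $w$, so we can rescale it to have $\lambda(w)=1$ without changing its signs. Represent it by the point $\pi(\lambda)\in\mathbb{R}^d$ consisting of its coefficients of $x_1,\dots,x_d$.

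For a nonzero affine function $h(\pi)=h_0+\sum_ih_i\pi_i$, we have
$$h(\pi(\lambda))=\lambda(x),\qquad\text{where } x=h_0w+(0,h_1,\dots,h_d)\ne0.$$
Every ham-sandwich cut of the sets $\pi(\Lambda_i)$ therefore yields a solution of the loop. There are at most $m$ points, and the parameter choices in the proof of Theorem 2 give:

**Theorem 4.** *Both conditional lower bounds of Theorem 2 hold for finding a ham-sandwich cut of $d$ sets in $\mathbb{R}^d$ with at most $m$ points in total, not necessarily in general position, whose coordinates are rationals of $O(d^2\log m)$ bits.*

## 6. Remarks

Hermelin, Huang, Kratsch, and Wahlström state that an equilibrium of a game with $d$ rows can be found in time $l^{O(d^2)}$ times a polynomial, where $l$ is the number of distinct payoffs of the row player [HHKW, Section 5 of the arXiv version]. Our games have $l=2$, so that statement would refute (H′). Their argument groups columns with equal row payoffs, observes that one column per group suffices, and counts the choices of groups. As far as we can see, it does not count the choice of a column within a group, although such columns may differ for the column player. In our games the difficulty lies exactly in this choice. The argument does apply when $l$ bounds the number of distinct payoffs of both players.

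Our lower bounds determine the exponent only up to a constant factor, and only conditionally. They say nothing about particular small values of $d$. It would be interesting to know whether an exponent of $(1/2-\epsilon)d$ is possible for games.

The reduction stores many bits in one real number, so it does not address approximate equilibria with error $m^{-C}$ for a constant $C$ independent of $d$. We also do not know what happens when subgames with $r$ columns have $O(r^C)$ equilibria. Theorem 3 gives expected linear time, for fixed $d$, on any class of games in which this number is uniformly $o(r)$.

## Appendix

Here we prove Lemma 1. Put $N=2^n$. Let $S'(u)$ be the head of the arc leaving $u$, or $u$ if there is none. Let $P'(v)$ be the tail of the arc entering $v$, or $v$ if there is none. Both functions have circuits of size $O(s)$. For $u\ne v$ we have $S'(u)=v$ if and only if $P'(v)=u$.

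Divide $[0,N]^2$ into unit *cells*, named by their lower left corners. Using brackets for truth values, define
$$H(x,y)=[y<x]-[S'(y)<x]\qquad(0\le x\le N,\ 0\le y<N),$$
$$J(x,y)=[P'(x)<y]-[x<y]\qquad(0\le x<N,\ 0\le y\le N).$$
These may be viewed as flows into cell $(x,y)$ through its left and bottom sides. They vanish on the boundary of $[0,N]^2$. The net outflow of a cell is
$$H(x+1,y)-H(x,y)+J(x,y+1)-J(x,y)=[P'(x)=y]-[S'(y)=x].$$
It is nonzero exactly when $x=y$ and this vertex has exactly one incident arc. At $(0,0)$ it equals $1$. Reset $H(0,0)=J(0,0)=1/2$, and call a cell *balanced* if its net outflow is now zero. Every unbalanced cell is of the form $(u,u)$ with $u$ an answer.

For the point $(x+\alpha,y+\beta)$ with $0\le\alpha,\beta<1$, define the *phase*
$$\theta=\theta_0+\beta H(x,y)-\alpha J(x,y)+\alpha\beta\big(H(x+1,y)-H(x,y)\big),\tag{4}$$
where $\theta_0=1/2$ in cell $(0,0)$ and $\theta_0=0$ elsewhere. On the top and right sides of $[0,N]^2$ put $\theta=0$.

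In a balanced cell, formula (4) remains valid modulo $1$ on the closed cell. Indeed, $\theta_0-J(x,y)$ and $\theta_0+H(x,y)$ are integers. Modulo $1$ the formula therefore gives $\beta H(x+1,y)$ at $\alpha=1$, and by balance it gives $-\alpha J(x,y+1)$ at $\beta=1$. These agree with the phases assigned there.

In such a cell the partial derivatives of (4) with respect to $\alpha$ and $\beta$ are
$$-(1-\beta)J(x,y)-\beta J(x,y+1)\qquad\text{and}\qquad(1-\alpha)H(x,y)+\alpha H(x+1,y).$$
Both lie in $[-1,1]$.

For $0\le i,j\le 8N=M$, label $(i,j)$ according to the phase of $(i/8,j/8)$:

| $\lfloor4\theta\rfloor \bmod 4$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $g(i,j)$ | $(-1,-1)$ | $(-1,1)$ | $(1,1)$ | $(1,-1)$ |

Across a square of this finer grid inside a balanced cell, (4) varies by at most $1/4$. At most two cyclically consecutive entries of the table occur, and they agree in one component. Such a square is not mixed.

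The top and right sides are labeled $(-1,-1)$. On the left side the labels are $(1,1)$ for $j\le3$, then $(1,-1)$ for $4\le j\le7$, and then $(-1,-1)$. On the bottom side they are $(1,1)$ for $i=0$, then $(-1,1)$ for $1\le i\le4$, and then $(-1,-1)$.

Add a column and a row by setting
$$g(-1,j)=(1,g_2(0,j)),\qquad g(i,-1)=(g_1(i,0),1),\qquad g(-1,-1)=(1,1).$$
Along the left side $g_2$ changes only between $j=3$ and $j=4$, where $g_1=1$. Along the bottom $g_1$ changes only between $i=0$ and $i=1$, where $g_2=1$. The new corner square has constant labels. Hence no new square is mixed.

After shifting both indices by one, the boundary conditions of the lemma hold, and every mixed square lies in an unbalanced cell, which names an answer. Computing a label takes a constant number of evaluations of $S'$ and $P'$, a constant number of comparisons, increments, and decrements of $O(n)$-bit integers, and a table of constant size. The circuit therefore has size $O(s)$. □
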